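# Nonlinear ICA Using Auxiliary Variables That Preserve Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear ICA with an auxiliary variable, the sources are assumed independent given that variable. They are then usually dependent in the ordinary sense. We ask what happens when they are independent in both senses. This turns out to be exactly the case in which the true demixing minimizes the original objective of generalized contrastive learning. We then show, for class labels, that independence can replace the usual rank conditions. Contrastive learning leaves at most a rotation undetermined, and it recovers every source whose log-likelihood ratios have bounded variation in one tail. For $n$ sources, at least $n+1$ classes are needed. We find all labels attaining this bound: the sources are, up to scalar transformations, Jacobi's elliptic coordinates of the posterior, nested along a tree. For these labels we obtain a necessary and sufficient condition for identifiability, in which the Dirichlet distribution has the role that the Gaussian has in linear ICA.

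## 1 INTRODUCTION

Nonlinear ICA aims to recover independent sources $\mathbf s=(s_1,\dots,s_n)$, $n\ge2$, from observations
$$\mathbf x=\mathbf f(\mathbf s),\tag{1}$$
where $\mathbf f$ is an unknown invertible function. The distribution of $\mathbf x$ alone does not suffice for this (Hyvärinen and Pajunen, 1999). Hyvärinen, Sasaki and Turner (2019), cited below as HST, obtained identifiability by observing an auxiliary variable $u$ such that
$$\log p(\mathbf s|u)=\sum_{i=1}^n q_i(s_i,u).\tag{2}$$
They also proposed an estimator, generalized contrastive learning (GCL). Their main condition, the Assumption of Variability, requires at least $2n+1$ values of $u$.

The step from (1) to (2) changes the problem, because a mixture of product distributions is seldom a product. HST point this out. They give one situation in which the sources remain independent, namely when each has its own independent auxiliary variable. Variability then requires $3^n$ joint values.

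Here we ask: *which auxiliary variables leave the sources independent, and what does that independence contribute to identifiability?*

We first show that the question is forced by GCL itself, since the true demixing minimizes its objective only for independent sources (Theorem 1). For such sources and any finite number of classes, GCL acts much like whitening in linear ICA, and a tail condition on a single source guarantees its recovery (Theorem 2).

We then solve the case of $n+1$ classes, the smallest possible number. We list all labels (Theorem 3), and describe the minimizers of GCL and all unidentifiable models (Theorem 4). If the posterior is bounded away from zero, identifiability needs neither densities nor a continuous mixing function (Theorem 5).

## 2 BACKGROUND

The Assumption of Variability concerns the vector $\mathbf w(\mathbf s,u)\in\mathbb R^{2n}$ of the first and second derivatives of the $q_i$ with respect to the $s_i$. It asks that the differences $\mathbf w(\mathbf s,u)-\mathbf w(\mathbf s,u')$ span $\mathbb R^{2n}$ at every $\mathbf s$. For exponential families of order one it fails. There, HST recover the sufficient statistics up to a linear mixing, as did Hyvärinen and Morioka (2016).

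Later theory for unrestricted mixing uses related rank conditions (Khemakhem et al., 2020; Sasaki and Takenouchi, 2022; Yi et al., 2026). Fewer values of $u$ suffice if the mixing has an acyclic causal structure (Montagna and Locatello, 2026). Unconditional independence has been exploited when several views or time points of the same sources are observed (Hyvärinen and Morioka, 2017; Gresele et al., 2019; Hälvä et al., 2021). We are not aware of earlier work on it for a single observation with a class label.

Several of our ingredients come from other fields.

- Transcripts of communication protocols preserve the independence of the inputs (Bar-Yossef et al., 2004). The binary trees below are instances of this.
- The count giving $n+1$ classes is in the spirit of Lancaster (1965).
- Under the map $\mathbf p\mapsto\sqrt{\mathbf p}$, our coordinate systems become the separable coordinates on the sphere (Kalnins and Miller, 1986; Schöbel and Veselov, 2015). The coordinates are thus classical. Our contribution is that independence forces them, without any smoothness.
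- The Dirichlet distribution has many characterizations by independence of proportions (Darroch and Ratcliff, 1971; Geiger and Heckerman, 1997; Bobecka and Wesołowski, 2007). The part of Theorem 4 concerning binary trees is of this kind, and is classical for three classes.
- For other trees we use Abel's method for functional equations (see Pirio, 2005). Gyotoku (2026) relates such equations to independence-preserving maps of the plane.
- The boundary of a product support has been used for identification in other settings, for example by Ahuja et al. (2023).

## 3 NONLINEAR ICA USING INDEPENDENCE-PRESERVING AUXILIARY VARIABLES

### 3.1 Definition of generative model

By the *smooth model* we mean (1) and (2), where $\mathbf f$ is a diffeomorphism of $\mathbb R^n$ and each $q_i(\cdot,u)$ is finite and smooth. Throughout, smooth means $C^\infty$.

**Definition 1.** The auxiliary variable is *independence-preserving* if the $s_i$ are mutually independent, and also mutually independent given $u$.

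Except in Theorem 1, $u$ is a class label with $K$ values, whose probabilities are $\pi_u>0$. We write $\mathbf p=\mathbf p(\mathbf x)$ for the vector of posterior probabilities $p_u=p(u|\mathbf x)$.

### 3.2 Learning algorithm

GCL uses logistic regression to tell $(\mathbf x,u)$ from $(\mathbf x,u^*)$, where $u^*$ is an independent copy of $u$. Its regression function and population loss are
$$r(\mathbf x,u)=\sum_{i=1}^n\psi_i(h_i(\mathbf x),u),\qquad 
\mathcal L=E\log(1+e^{-r(\mathbf x,u)})+E\log(1+e^{r(\mathbf x,u^*)}).\tag{3}$$
We let $\mathbf h$ range over the diffeomorphisms of $\mathbb R^n$ onto itself, and the $\psi_i$ over measurable functions. We call $\mathbf h$ a *minimizer* if it attains the infimum of $\mathcal L$ with some $\psi_i$. Minimizers that differ by a permutation and component-wise diffeomorphisms are counted as the same.

Among all functions $r$, the loss is minimized only by $r^*=\log p(\mathbf s|u)-\log p(\mathbf s)$. The consistency proof of HST starts by equating (3) with $r^*$. However, (3) has no separate term for $\log p(\mathbf s)$. This has the following consequence, proven in Supplementary Material A.

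**Theorem 1.** *Assume the smooth model, with any auxiliary variable. Then:*

1. *$\mathbf h$ is a minimizer if and only if $r=r^*$ almost surely for some $\psi_i$.*
2. *The true demixing $\mathbf f^{-1}$ is a minimizer if and only if $u$ is independence-preserving.*
3. *If $u$ is a class label that satisfies Variability but is not independence-preserving, there is no minimizer.*

The identifiability result of HST is not affected. Their estimator can be adapted to dependent sources by adding a free function of $\mathbf x$ to (3), as in their exponential-family theory and in later work (Morioka et al., 2021; Sasaki and Takenouchi, 2022). We keep the original form, because for independent sources it is more informative.

By part 1, $\mathbf y=\mathbf h(\mathbf x)$ comes from a minimizer exactly when $p(\mathbf y|u)/p(\mathbf y)$ factorizes. The independence-preserving smooth models that fit the data therefore correspond exactly to the *minimizers with independent outputs*. We call the model *identifiable* if there is only one of them.

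## 4 THEORETICAL ANALYSIS

### 4.1 Definition of tree coordinates

We begin with the coordinate systems that will describe the case $K=n+1$.

**Definition 2.** A *marked tree* is a rooted tree whose leaves are the classes. Each internal vertex $v$, called a *node*, has $m_v+1\ge2$ children $c$, which carry distinct real marks $e_c$. The marks at a node matter only up to a common invertible affine map. The $m_v$ bounded open intervals between consecutive marks are the *gaps* of $v$.

For a positive probability vector $\mathbf p$, let $P_c$ be the total probability of the leaves below $c$. The *coordinates of $\mathbf p$ at $v$* are the solutions $z$ of
$$\sum_{c\text{ child of }v}\frac{P_c}{e_c-z}=0.\tag{4}$$

The left side of (4) increases from $-\infty$ to $+\infty$ in each gap, so each gap contains one coordinate $t_i$. The whole tree has $\sum_v m_v=K-1$ coordinates. Partial fractions give
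$$\frac{P_c}{P_v}=\frac{\prod_{i\text{ at }v}(e_c-t_i)}{\prod_{c'\ne c}(e_c-e_{c'})},\tag{5}$$
and $p_u$ is the product of these ratios along the path from the root to $u$.

Conversely, any choice of one point in each gap makes the ratios (5) positive, with sum one. So $\mathbf p\mapsto\mathbf t$ is a diffeomorphism from the open simplex onto the product of the gaps. Each $p_u$ is a product of affine functions of distinct single coordinates.

At a node with two children, the coordinate is just a branching probability. At a larger node, (4) defines Jacobi's elliptic coordinates, which depend on $m_v-1$ parameters. A tree with $n+1$ leaves thus has at most $n-1$ parameters.

### 4.2 Theory for general case

Our first result holds for any finite number of classes. Let $\mathbf G(\mathbf x)=\sum_up_u\nabla\log p_u\,(\nabla\log p_u)^T$ be the Fisher information of the posterior. The following is proven in Supplementary Material B.

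**Theorem 2.** *Assume*

1. *The data follows the smooth model with an independence-preserving class label.*
2. ***[Sensitivity]*** *For each $i$ and each value of $s_i$, the derivative $\partial q_i(s_i,u)/\partial s_i$ is not the same for all $u$.*

*Then:*

1. *$\mathbf G$ is invertible, and the gradients of the $n$ features of any minimizer are everywhere orthogonal with respect to $\mathbf G^{-1}$.*
2. *If features $h_i$ and $\tilde h_j$ of two minimizers have parallel gradients at one point, they are invertible functions of each other everywhere.*
3. *Suppose that, for some $i$, all the differences $q_i(\cdot,u)-q_i(\cdot,u')$ have bounded variation on a common half-line. Then every minimizer has a feature that is an invertible function of $s_i$.*

Sensitivity follows from Variability but is much weaker. It concerns one source at a time, and involves no rank condition.

By parts 1 and 2, a minimizer is determined by an orthogonal frame at a single point. In this sense GCL reduces the indeterminacy of nonlinear ICA to at most a rotation. Part 3 removes the rotation as well, and makes use of the requirement that $\mathbf h$ be onto $\mathbb R^n$. Its tail condition holds, for example, for logistic sources with modulated location, and for Student sources with modulated location and scale.

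### 4.3 Theory for minimal number of classes

The next theorem, proven in Supplementary Material C, makes no regularity assumptions. The sources may be discrete or singular.

**Theorem 3.** *Assume*

1. *The $s_i$ are arbitrary random variables, none of which is independent of the class label $u$.*
2. *The label is independence-preserving, and $p(u|\mathbf s)>0$ for every class, almost surely.*

*Then $K\ge n+1$. If $K=n+1$, there is a marked tree whose coordinates can be numbered so that the $i$-th coordinate of the posterior is a non-constant function $t_i(s_i)$ of $s_i$ alone.*

*Conversely, take any marked tree with $n+1$ leaves, any independent sources, and functions $t_i(s_i)$ with values in the respective gaps, none almost surely constant. The label defined by (5) satisfies both assumptions.*

With $n+1$ classes, the unknown nonlinearity can therefore be removed by an ordinary classifier. What remains is to choose a tree and at most $n-1$ numbers, and to solve (4). To say when this choice is unique, we need one more notion.

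**Definition 3.** The model has a *Dirichlet pair* if its tree has a node $v$ with exactly two children $A$ and $w$, such that $w$ has exactly two children $B$ and $C$, and the random vector $(P_A,P_B,P_C)/P_v$ has a Dirichlet distribution.

Equivalently, $P_w/P_v\sim\mathrm{Beta}(\beta+\gamma,\alpha)$ and $P_B/P_w\sim\mathrm{Beta}(\beta,\gamma)$ for some $\alpha,\beta,\gamma>0$. Our main identifiability theorem is proven in Supplementary Material D.

**Theorem 4.** *Assume*

1. *Both assumptions of Theorem 2 hold.*
2. *There are $K=n+1$ classes.*

*Then:*

1. *Every minimizer is given by the coordinates of $\mathbf p(\mathbf x)$ for some marked tree. If $\mathbf p(\mathbf x)$ takes all values in the open simplex, every marked tree gives a minimizer.*
2. *Only finitely many minimizers have independent outputs.*
3. *The model is identifiable if and only if it has no Dirichlet pair.*

This parallels linear ICA (Comon, 1994). There, whitening leaves a finite-dimensional family of solutions, and independence selects one unless two sources are Gaussian. Here GCL takes the place of whitening, and a Dirichlet pair takes the place of two Gaussians. Note that Variability can never hold with $n+1$ classes.

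Part 1 also shows that the tail condition in Theorem 2 cannot be dropped. For $K=n+1$, the functions $t_i$ are strictly monotone, and the condition fails exactly when $t_i$ fills its gap. If it fails for all sources, every tree gives a minimizer.

When no class is ever nearly ruled out, smoothness becomes unnecessary. This is proven in Supplementary Material E.

**Theorem 5.** *Assume*

1. *Both assumptions of Theorem 3 hold, with $K=n+1$, and $\mathbf f$ is any measurable injection.*
2. *For some $\epsilon>0$, almost surely $p_u\ge\epsilon$ for all $u$.*
3. *$\mathbf h$ is a measurable injection, and the $n$ components of $\mathbf y=\mathbf h(\mathbf x)$ also satisfy the assumptions of Theorem 3.*

*Then the marked tree is determined by the convex hull of the support of $\mathbf p(\mathbf x)$. After a permutation, $t_i(s_i)$ is almost surely a function of $y_i$. If all the $t_i$ are one-to-one, $s_i$ and $y_i$ determine each other almost surely.*

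## 5 DIFFERENT INDEPENDENCE-PRESERVING LABELS

### 5.1 Using one label per source

Let $u=(u_1,\dots,u_n)$ consist of independent bits, and let $u_i$ shift the location of a logistic source $s_i$. Each source has only two conditional densities, so it is conditionally exponential of order one. The theory of HST then leaves a linear mixing undetermined. Sensitivity and the tail condition both hold, so by Theorem 2 GCL in fact separates all the sources.

### 5.2 Using a sequence of decisions

Let the sources be independent standard Gaussians. For $i=1,\dots,n$, toss a coin with success probability $\theta_i(s_i)$, where $\theta_i$ is smooth and $\theta_i'>0$. Let $u$ be the index of the first success, or $n+1$ if there is none. This is a binary tree, and three different outcomes occur.

- If the $\theta_i$ take values in $[0.1,0.9]$, GCL alone recovers the sources.
- If each $\theta_i$ is the logistic sigmoid, GCL has an $(n-1)$-parameter family of minimizers. A logit-normal density vanishes at zero faster than any power, so it is not a beta density. Exactly one minimizer therefore has independent outputs.
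- If $\theta_i(s_i)\sim\mathrm{Beta}(1,n+1-i)$, the posterior is uniform on the simplex. All $(2n-1)!!$ binary trees then give independent outputs.

### 5.3 Using an elliptic label

Not every independence-preserving label is a sequence of decisions. For two sources represented by $a,b\in(0,1)$, the marks $-1,0,1$ give
$$\mathbf p=\Big(\tfrac12(1-a)(1+b),\ ab,\ \tfrac12(1+a)(1-b)\Big).$$
A tree with a single node has no Dirichlet pair. Under the assumptions of Theorem 4, such a label therefore identifies the sources whatever their distributions.

Finally, take a single node with $2n+1$ children. Let $n$ of its coordinates be functions of the sources with non-zero derivatives, and hold the others constant. The $2n+1$ functions $1$, $(e-t_i)^{-1}$, $(e-t_i)^{-2}$ of $e$ are linearly independent on the marks, because a non-trivial combination has a non-zero numerator of degree at most $2n$. This is Variability. So the consistency theorem of HST has independence-preserving instances with only $2n+1$ classes.

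## 6 CONCLUSION

We studied auxiliary variables under which the sources stay independent, which is exactly the setting where the original GCL objective is minimized by the true demixing. For class labels, independence reduces the indeterminacy to at most a rotation, without any rank condition. With the minimal number of classes, the possible labels form an explicit finite-dimensional family. In the smooth model with Sensitivity, identifiability then fails only for Dirichlet pairs.

All results concern the limit of infinite data. For more than $n+1$ classes we have given a sufficient condition for recovery, but not a classification of the labels or of the unidentifiable models.

# Supplementary Material

## A Proof of Theorem 1

For part 1, it suffices to show that functions of the form (3) bring the loss arbitrarily close to $\mathcal L(r^*)$.

Let $\nu$ be the sum of the laws of $(\mathbf s,u)$ and $(\mathbf s,u^*)$. The loss is Lipschitz in $L^1(\nu)$. By dominated convergence, truncating $r^*$ at a large level $\pm M$ changes the loss arbitrarily little. Approximate the truncation in $L^1(\nu)$ by a step function
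$$\sum_k 1_{C_k}(\mathbf s)\rho_k(u),\qquad |\rho_k|\le M,$$
where the $C_k$ are finitely many disjoint open cubes carrying almost all the probability.

Choose closed cubes $C_k'\subset C_k$ that still carry almost all the probability, and points $\mathbf a_k\in C_k'$ with distinct first coordinates. Take a smooth vector field, compactly supported in $\bigcup C_k$, that equals $\mathbf a_k-\mathbf s$ on $C_k'$. Its flow for a long time is a diffeomorphism $\mathbf v$ whose first component maps the $C_k'$ into disjoint compact intervals.

Let $\beta_k$ be bump functions with values in $[0,1]$ and disjoint supports, equal to one on these intervals. Set
$$\mathbf h=\mathbf v\circ\mathbf f^{-1},\qquad \psi_1(y,u)=\sum_k\beta_k(y)\rho_k(u),\qquad \psi_2=\dots=\psi_n=0.$$
Then $|r|\le M$, and $r$ equals the step function on $\bigcup C_k'$. This proves part 1.

By (2), $r^*$ has the form $\sum_i\psi_i(s_i,u)$ exactly when $\log p(\mathbf s)$ is a sum of functions of single sources. This proves part 2.

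For a class label, $r^*$ is smooth. If it is almost everywhere additive in $\mathbf y=\mathbf h(\mathbf x)$, its mixed second differences vanish almost everywhere, and hence everywhere. So for any minimizer, $r=r^*$ holds everywhere with smooth $\psi_i$. HST (Supplementary Material A) deduce from this identity and Variability that $\mathbf h$ is the true demixing, up to a permutation and scalar transformations. Part 3 now follows from part 2. ∎

## B Proof of Theorem 2

Put $\mathbf L=\log\mathbf p\in\mathbb R^K$. As just shown, each minimizer gives a representation
$$\mathbf L=\sum_j\delta_j(y_j)$$
with smooth curves $\delta_j$ in $\mathbb R^K$. We write $\gamma_i$ for the curves of the true sources. At a given point, define
$$\langle a,b\rangle=\sum_up_ua_ub_u,\qquad \kappa(a,b,d)=\sum_up_ua_ub_ud_u .$$
Let $\|\cdot\|$ be the associated norm and $|\cdot|$ the Euclidean norm. With $M=(\min_up_u)^{-1/2}$, we have $|\kappa(a,b,d)|\le M\|a\|\|b\|\|d\|$.

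**Part 1.** Apply $\partial_j$, $\partial_j\partial_k$ and $\partial_j^2\partial_k$, for $k\ne j$, to the identity $\sum_ue^{L_u}=1$. This gives
$$\langle\delta_j',\mathbf 1\rangle=0,\qquad\langle\delta_j',\delta_k'\rangle=0,\qquad\langle\delta_j'',\delta_k'\rangle=-\kappa(\delta_j',\delta_j',\delta_k').\tag{6}$$
The differences between the entries of $\gamma_i'$ are the differences $q_i'(s_i,u)-q_i'(s_i,u')$. So $\gamma_i'\ne0$ by Sensitivity, and $\mathbf L$ is an immersion by (6).

For every minimizer, the $\delta_j'$ therefore form an orthogonal basis of the same space $V$, the image of $d\mathbf L$. Along a path with velocity $X=\dot{\mathbf L}$,
$$\dot y_j=\langle X,\delta_j'\rangle/\|\delta_j'\|^2.\tag{7}$$
Since $\mathbf G$ is the pull-back of $\langle\cdot,\cdot\rangle$ under $\mathbf L$, part 1 follows. Equation (7) also shows that two features have parallel gradients exactly when their unit vectors $\delta_j'/\|\delta_j'\|$ agree up to sign.

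**Part 2.** Let $a$ be such a unit vector. Differentiating $\langle a,a\rangle=1$, and using (6) and (7), we get
$$\langle\dot a,a\rangle=-\tfrac12\kappa(X,a,a),\qquad 
\langle\dot a,Y\rangle=-\langle X,a\rangle\,\kappa(a,a,Y)\quad\text{for }Y\in V,\ Y\perp a.\tag{8}$$
The unit vector $b$ of a feature of any other minimizer obeys the same equations.

Put $c=\langle a,b\rangle$ and $d=b-a$, so that $\|d\|^2=2(1-c)$. We have $\dot c=\kappa(X,a,b)+\langle\dot a,b\rangle+\langle a,\dot b\rangle$. Apply (8) to $a$ with $Y=b-ca$, and to $b$ with $Y=a-cb$. Collecting terms,
$$\begin{aligned}
\dot c={}&\tfrac{1-c}{2}\big[\kappa(X,a,a)+\kappa(X,b,b)\big]-\tfrac12\kappa(X,d,d)\\
&-(1-c)\big[\langle X,a\rangle\kappa(a,a,a)+\langle X,b\rangle\kappa(b,b,b)\big]\\
&+\big[\langle X,b\rangle\kappa(b,b,d)-\langle X,a\rangle\kappa(a,a,d)\big].
\end{aligned}$$
Replacing $b$ by $a$ in one position at a time bounds the last bracket by $3M\|X\|\|d\|^2$. Hence
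$$|\dot c|\le10\,M\,\|X\|\,(1-c).\tag{9}$$
By Gronwall's inequality, $c=1$ at one point implies $c=1$ everywhere. The case $c=-1$ follows by changing the sign of one feature. The gradients are then parallel everywhere, so one feature is a function of the other, with non-zero derivative.

**Part 3.** We may assume that the source is $s_1$ and the half-line is $[0,\infty)$. By the first identity in (6), the entries of $\gamma_1'$ are bounded by their largest difference. Hence $\gamma_1$ has finite length $\ell_0$ on the half-line.

Replace $s_1$ by the remaining length $\ell=\int_{s_1}^\infty|\gamma_1'|$. Let $W$ be a bounded open cube in $(s_2,\dots,s_n)$, and put $U=(0,\ell_0)\times W$. On $U$, the function $\mathbf L$ is bounded, so $M$ is bounded and the two norms are uniformly equivalent. The norms of the partial derivatives of $\mathbf L$ lie between two positive constants.

Fix a minimizer. Let $\sigma_j=\int_0^{y_j}|\delta_j'|$, which maps $\mathbb R$ onto an open interval $J_j$. Let $c_{kj}$ be the inner product of the unit vectors of $s_k$ and $y_j$. By (7), the $k$-th partial derivative of $\sigma_j$ on $U$ is, up to a fixed sign, $c_{kj}$ times a factor lying between two positive constants. Together with (9), this shows that all $\sigma_j$ and $c_{kj}$ are Lipschitz on $U$. They therefore extend continuously to $\ell=0$.

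As $\ell\to0$, the point $\mathbf s$ leaves every compact set. So does $\mathbf y$, because $\mathbf h\circ\mathbf f$ is a homeomorphism of $\mathbb R^n$. Thus for each $w\in W$, some $\sigma_j(0,w)$ is an endpoint of $J_j$. This covers $W$ by finitely many relatively closed sets, one of which must have interior. So for some $j$, the function $\sigma_j(0,\cdot)$ is constant near some $w$.

If $c_{kj}(0,w)\ne0$ for some $k\ge2$, then $\partial\sigma_j/\partial s_k$ would have constant sign and be bounded away from zero near $(0,w)$. This contradicts constancy. Since $\sum_kc_{kj}^2=1$, we may therefore assume $c_{1j}(0,w)=1$.

The segment $(0,\ell_0)\times\{w\}$ has finite length and $M$ is bounded on it. So (9) gives $c_{1j}=1$ on this segment, and part 2 completes the proof. ∎

## C Proof of Theorem 3

Let $\phi_i(s_i,u)$ be the density of the law of $s_i$ given $u$ with respect to its marginal law. Write $E_\pi$ for the average over classes with weights $\pi_u$. The two kinds of independence give, almost surely,
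$$p(u|\mathbf s)=\pi_u\prod_i\phi_i(s_i,u),\qquad E_\pi\prod_{i\in I}\phi_i(s_i,\cdot)=1\quad\text{for every set }I.\tag{10}$$
By inclusion and exclusion, $E_\pi\prod_{i\in I}(\phi_i-1)=0$ for non-empty $I$.

Let $V_i\subset\mathbb R^K$ be the span of the support of the random vector $\phi_i(s_i,\cdot)-\mathbf 1$. It is non-zero by Assumption 1. These random vectors are independent, so their joint support is a product. By multilinearity,
$$E_\pi\prod_{i\in I}g_i=0\quad\text{for all }g_i\in V_i\text{ and }I\ne\emptyset.\tag{11}$$
In particular, $\mathbf 1,V_1,\dots,V_n$ are mutually orthogonal, so $K\ge n+1$.

Now let $K=n+1$. Then $V_i=\mathbb Rg_i$, where $\mathbf 1,g_1,\dots,g_n$ is an orthonormal basis. Expand the pointwise product $g_ig_j$, $i\ne j$, in this basis. By (11), only two terms remain:
$$g_ig_j=\alpha g_i+\beta g_j.$$
Let $S_i$ be the set of classes on which $g_i\ne0$. There are three cases.

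- If $\alpha=\beta=0$, the sets $S_i$ and $S_j$ are disjoint.
- If $\alpha\ne0=\beta$, then $g_j=\alpha$ on $S_i$. So $S_i$ lies in one level set of $g_j$ inside $S_j$. That level set is a proper subset of $S_j$, since $g_j$ has mean zero. The case $\alpha=0\ne\beta$ is symmetric.
- If $\alpha\beta\ne0$, then $S_i=S_j$, and $1=\alpha/g_j+\beta/g_i$ on this set.

Consider a set $S$ that occurs as $S_i$ for exactly $m_S\ge1$ indices. Put $e=1/g_i$ on $S$ for one of these indices, and let $k_S$ be the number of level sets of $e$. By the third case, each of the $m_S$ functions is proportional to $1_S/(e-\tau_j)$ for some real $\tau_j$.

The $\tau_j$ are distinct, by linear independence. They solve $\sum_{u\in S}\pi_u/(e(u)-\tau)=0$, because the $g_j$ have mean zero. Hence $m_S\le k_S-1$.

Any two sets among the $S$, their level sets, the singletons and the set of all classes are nested or disjoint. They thus form a rooted tree, in which the children of $S$ are its $k_S$ level sets. Summing the number of children minus one over all nodes gives $K-1$. Therefore
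$$n=\sum_Sm_S\le\sum_S(k_S-1)\le K-1=n.$$
So every node is one of the sets $S$, and $m_S=k_S-1$. With the values of $e$ as marks we obtain a marked tree, and $\tau_1,\dots,\tau_n$ are the coordinates of the prior $\boldsymbol\pi$.

Since $\phi_i-\mathbf 1$ is a multiple of $g_i$, there is a non-constant function $t_i(s_i)$ such that
$$\phi_i(s_i,u)=\frac{e(u)-t_i(s_i)}{e(u)-\tau_i}\quad\text{for }u\in S_i,\qquad\phi_i(s_i,u)=1\quad\text{otherwise.}$$
Positivity puts $t_i(s_i)$ in the same gap as $\tau_i$. Insert this in (10), and express $\pi_u$ by (5). The factors $e(u)-\tau_i$ cancel, leaving exactly (5) with coordinates $t_i(s_i)$.

For the converse, (5) makes $p(u|\mathbf s)$ a product over the sources. Bayes' rule then gives conditional independence. If $s_i$ were independent of $u$, then (10) would make the posterior, and hence $t_i(s_i)$, a function of the other sources. By independence, $t_i(s_i)$ would be almost surely constant. ∎

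## D Proof of Theorem 4

We identify each vertex with the set of classes below it, which we call a *cluster*. A node is specified by its cluster $S$ and by the function $e$ on $S$ that assigns to each class the mark of the child containing it. A node is *shared* by two trees if it has the same $S$ in both, and the same $e$ up to an affine map.

**Lemma 1.** *The level sets of tree coordinates are intersections of hyperplanes with the simplex. Any one such hyperplane determines its node.*

*Proof.* By (4), the level set with value $z$ is $\sum_{u\in S}p_u/(e(u)-z)=0$. If two such linear forms are proportional, then $S=S'$ and $e-z$ is a multiple of $e'-z'$. This remains true for complex $z,z'$ different from the marks. The multiple is then real, because $e$ and $e'$ are real and non-constant. ∎

**Lemma 2.** *Let $t_1,\dots,t_N$ be real-analytic algebraic functions near a point, with non-zero and pairwise non-proportional differentials there. Let $F_a$ be smooth functions such that the first partial derivatives of $\sum_aF_a(t_a)$ are real-analytic and algebraic. Then each $F_a$ locally satisfies a non-trivial linear differential equation with algebraic coefficients.*

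*Proof.* Let $\mathcal A$ be the ring of germs of real-analytic algebraic functions. It is an integral domain, closed under differentiation. Let $\mathcal M$ be the $\mathcal A$-module generated by $1$ and the $F_a^{(k)}(t_a)$ with $1\le k<N$.

Differentiating the sum $N$ times shows that the entries of $\sum_aF_a^{(N)}(t_a)\,(dt_a)^{\otimes N}$ belong to $\mathcal M$. The $N$-th powers of $N$ pairwise non-proportional linear forms are linearly independent. By Cramer's rule, $F_a^{(N)}(t_a)\in\mathcal M$. So $\mathcal M$ is closed under differentiation, and contains $F_a^{(k)}(t_a)$ for all $k\ge1$.

Since $\mathcal M$ is finitely generated, there is a finite relation $\sum_kc_kF_a^{(k)}(t_a)=0$, with $c_k\in\mathcal A$ not all zero. Complete $t_a$ to a system of algebraic local coordinates, and fix the other coordinates at generic values. ∎

### D.1 The minimizers

Let $\mathbf y$ come from a minimizer. Give $\mathbf y$ any positive product density, keeping the posterior unchanged. The posterior factorizes, so the resulting label is independence-preserving. No $y_j$ is independent of it, by (10) and because $\mathbf p$ is an immersion.

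By Theorem 3 and continuity, the coordinates of $\mathbf p$ for some marked tree $\mathcal T'$ are functions $t_j'(y_j)$. They are smooth with non-zero derivatives, again because $\mathbf p$ is an immersion. This applies in particular to the true sources, whose tree we call $\mathcal T$.

If $\mathbf p$ is onto the open simplex, it is therefore a diffeomorphism onto it. Take the coordinates of any marked tree, and map each gap diffeomorphically onto $\mathbb R$. By (5) and Theorem 1, the result is a minimizer. This proves part 1.

In Sections D.2 and D.3, we suppose that the $y_j$ are independent. Then both $\mathbf t$ and $\mathbf t'$ range over open boxes, on which they have smooth positive product densities.

### D.2 Nodes with more than two children are shared

Let $\Delta_v=\prod_{i<k}(t_i-t_k)$, taken over the coordinates at $v$. Lebesgue measure on the simplex is
$$d\mathbf p=\text{const}\cdot\prod_vP_v^{m_v}|\Delta_v|\,d\mathbf t.\tag{12}$$
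Indeed, splitting $P_v$ into $m_v+1$ proportions contributes the factor $P_v^{m_v}$. By (5), these proportions are an invertible affine function of the elementary symmetric polynomials of the coordinates at $v$, whose Jacobian is $\pm\Delta_v$.

Each $P_v$ is a product of functions of single coordinates. Compute the log-density of $\mathbf p$ from each of the two trees, equate the results, and cancel the shared nodes. We obtain
$$\sum_{v\text{ not shared},\ m_v\ge2}\pm\log|\Delta_v|=\sum_aF_a(t_a).\tag{13}$$
Here $t_a$ runs over the coordinates of both trees, with shared ones listed once, and the $F_a$ are smooth. By Lemma 1, the differentials $dt_a$ are pairwise non-proportional. We regard all terms as functions of $\mathbf p\in\mathbb R^K$ that are homogeneous of degree zero.

For a node $v$, put
$$Q_v(z;\mathbf p)=\sum_cP_c\prod_{c'\ne c}(z-e_{c'})=P_v\prod_{i\text{ at }v}(z-t_i).$$
The linear map $\mathbf p\mapsto Q_v$ is onto the polynomials of degree at most $m_v$. For $m_v\ge2$, the discriminant
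$$D_v(\mathbf p)=P_v^{2m_v-2}\Delta_v^2$$
is therefore an irreducible polynomial over $\mathbb C$, of degree at least two. At a generic point of $\{D_v=0\}$ there is one double root $z$, and the tangent hyperplane is $\{Q_v(z;\cdot)=0\}$. By Lemma 1, different nodes have different hypersurfaces $\{D_v=0\}$.

The left side of (13) has rational derivatives, so Lemma 2 applies. Solutions of a linear differential equation with algebraic coefficients can be singular only at finitely many points. Hence there is a finite set $Z\subset\mathbb C$ such that, starting from a generic nearby base point, each $F_a$ is analytic and continues along every path avoiding $Z$.

Suppose that a node $v$ occurs on the left of (13). Choose $\mathbf p^*\in\mathbb C^K$ with $D_v(\mathbf p^*)=0$ that avoids

- the discriminant hypersurfaces of all other nodes of the two trees, and
- the hyperplanes $P_w=0$ and $Q_w(z;\cdot)=0$, for all nodes $w$ and all $z\in Z$.

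This is possible because $D_v$ is irreducible and not linear. Join the base point to $\mathbf p^*$ by a path that, before its endpoint, avoids all these hypersurfaces as well as $\{D_v=0\}$. Continue (13) analytically along it.

Each $t_a$ converges to a finite limit outside $Z$, so the right side stays bounded. On the left, the real part of the term of $v$ diverges, while the other terms stay bounded. This is a contradiction.

So every node of either tree with more than two children is shared. Nodes with two children have no parameters, which leaves finitely many possibilities for $\mathcal T'$. This proves part 2.

### D.3 Different trees force a Dirichlet pair

Suppose $\mathcal T'\ne\mathcal T$, and choose a node of $\mathcal T$ that is not shared. Let $R$ be the smallest cluster common to both trees that contains it. Let $A_1,\dots,A_k$ be the maximal common clusters properly contained in $R$. They partition $R$.

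Between $R$ and the $A_a$, the two trees induce trees $\mathcal T_R$ and $\mathcal T_R'$, which have no cluster in common except the root and the leaves. A shared node of these would have to be $R$ with children $A_1,\dots,A_k$, contrary to the choice of $R$. So they share no node. By Section D.2 both are binary, and $k\ge3$.

Put $\boldsymbol\xi=(P_{A_1},\dots,P_{A_k})/P_R$. Its coordinates for $\mathcal T_R$ and $\mathcal T_R'$ are subvectors of $\mathbf t$ and $\mathbf t'$. We show in three steps that $\boldsymbol\xi$ is Dirichlet.

*Range.* The range of $\boldsymbol\xi$ is a box in both coordinate systems. If a coordinate did not fill its gap, the boundary of the range would contain an open piece of one of its level hyperplanes. This piece would be covered by finitely many level hyperplanes of the other tree. Two hyperplanes would then coincide, contradicting Lemma 1. So the range is the whole open simplex.

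*A connected graph.* Join a node of $\mathcal T_R$ to a node of $\mathcal T_R'$ when they are the lowest common ancestors of the same pair of leaves. We claim that this graph is connected.

Colour red the component containing the root of $\mathcal T_R$. Call a pair of leaves red if its two lowest common ancestors are red. If some node is not red, then some node of $\mathcal T_R$ is not red. Take a maximal one, $S$.

All pairs with exactly one leaf in $S$ are red, while the pairs separated by the two children of $S$ are not. So $S$ is a connected component of the graph formed by the non-red pairs.

Let $S'$ be the smallest cluster of $\mathcal T_R'$ containing $S$. By connectedness, its children separate some non-red pair, so $S'$ is not red. Then $S'$ is connected by non-red pairs, which forces $S'=S$. This is a common cluster other than the root and the leaves, a contradiction.

*Density.* Let $F$ be the log-density of $\boldsymbol\xi$. Introduce the global coordinates $z_a=\log(\xi_a/\xi_k)$, $a<k$, and the function
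$$H=-\log\xi_k=\log\Big(1+\sum_{a<k}e^{z_a}\Big).$$
Both trees are binary, so by (5) and (12) the functions $F$, $H$ and $z_a$ are additive in the coordinates of each tree. Write $\nabla^2$ for the Hessian in the variables $z_a$. For distinct coordinate vector fields $\partial_i,\partial_l$ of the same tree,
$$\nabla^2F(\partial_i,\partial_l)=\partial_i\partial_lF-\sum_a\frac{\partial F}{\partial z_a}\,\partial_i\partial_lz_a=0,$$
and likewise for $H$.

The form $\nabla^2H$ is positive definite. It is the inner product $\langle\cdot,\cdot\rangle$ of Section B for $\boldsymbol\xi$, applied to the derivatives of $\log\boldsymbol\xi$. So every coordinate vector of either tree is an eigenvector of the self-adjoint operator $(\nabla^2H)^{-1}\nabla^2F$.

For a node with children $B$ and $C$, the derivative of $\log\boldsymbol\xi$ is proportional to $1_B/\xi(B)-1_C/\xi(C)$, where $\xi(B)$ is the total mass of $B$. Suppose that two nodes are joined through the pair of leaves $\{a,b\}$. The inner product of their vectors is a rational function of $\boldsymbol\xi$, and it tends to $\pm4$ as $\xi_a,\xi_b\to1/2$. It is thus non-zero on a dense set, where the two eigenvalues must agree.

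By connectedness and continuity, $\nabla^2F=\mu\nabla^2H$ everywhere, for a smooth scalar function $\mu$. Symmetry of third derivatives gives $\mu_aH_{bc}=\mu_bH_{ac}$, where subscripts denote derivatives in $z$. Contracting with the inverse of $(H_{bc})$ gives $(k-1)\mu_a=\mu_a$. Since $k\ge3$, the function $\mu$ is constant.

Hence $F-\mu H$ is affine in $z$. The density of $\boldsymbol\xi$ is therefore proportional to $\prod_a\xi_a^{\alpha_a-1}$, and integrability gives $\alpha_a>0$.

The root of $\mathcal T_R$ has a child that is itself a node of $\mathcal T_R$. Adding up groups of components of a Dirichlet vector gives a Dirichlet vector, so these two nodes form a Dirichlet pair.

### D.4 A Dirichlet pair gives a second solution

Given a Dirichlet pair, replace the grouping $(A,(B,C))$ in the tree by $((A,B),C)$. The two new coordinates are
$$P_C/P_v\qquad\text{and}\qquad P_A/(P_A+P_B).$$
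They are functions of the two old coordinates, they fill $(0,1)^2$, and they are independent by the standard neutrality property of the Dirichlet distribution. All other coordinates are unchanged.

Mapping the range of each coordinate onto $\mathbb R$ gives a minimizer with independent outputs. By Lemma 1, it differs from the true demixing. This completes part 3. ∎

## E Proof of Theorem 5

By injectivity, $\mathbf s$, $\mathbf x$ and $\mathbf y$ give the same posterior. Let $\mathcal T$ and $\mathcal T'$ be the trees that Theorem 3 provides for $\mathbf s$ and $\mathbf y$.

The support of $\mathbf p$ is a compact subset of the open simplex. By independence, the support of $\mathbf t$ is a product of compact subsets of the gaps. Let $a_i<b_i$ be their smallest and largest points, and let $D$ be the image of $\prod_i[a_i,b_i]$ in the simplex.

The left side of (4) is increasing in each gap. So $t_i\ge a_i$ and $t_i\le b_i$ are linear inequalities in $\mathbf p$, and $D$ is a convex set containing the support. On the other hand, $\mathbf p$ is affine in each $t_i$ separately. So $D$ lies in the convex hull of the images of the corners of the box, and these belong to the support. Thus $D$ is the convex hull of the support.

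The same holds for $\mathcal T'$. For each $i$, the boundary of $D$ contains an open piece of the hyperplane $t_i=a_i$. This piece is covered by finitely many level hyperplanes of $\mathcal T'$, so one of them coincides with that hyperplane. By Lemma 1, every node is shared, and $\mathcal T=\mathcal T'$. With the same marks and numbering, $t_i(s_i)=t_i'(y_i)$ almost surely.

If all the $t_i$ are one-to-one, each $s_k$ is a function of $y_k$. Then $(y_i,s_i)$ is independent of $(s_k)_{k\ne i}$. Given $s_i$, the variable $y_i$ is both a function of the other sources and independent of them, so it is almost surely constant. Hence $y_i$ is a function of $s_i$. ∎
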